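# Entailment in Probability of Relational Generalizations Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamber's *entailment in probability* is decidable for thresholded generalizations about single objects. Here his definition is applied to quantifier-free properties of tuples, a model being a limit of mixtures of finite populations. It is shown that entailment can then depend on the thresholds in as complicated a way as the definition permits. For every $\Pi^1_1$ set $X$ of positive rationals, there are fixed properties, built from one binary predicate, such that, for all positive integers $j,k_1,k_2$ with $k_1,k_2\ge 3j$, the premises $t\Rightarrow^\infty\theta$, $\gamma\Rightarrow^{k_1}\beta_1$ and $\gamma\Rightarrow^{k_2}\beta_2$ entail $\gamma\Rightarrow^j\zeta$ in probability if and only if $k_2/k_1\in X$. No other sets arise in this way. Consequently, entailment in probability is $\Pi^1_1$-complete, even when the only input is one threshold. Entailment with certainty, by contrast, is arithmetical.

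## 1 INTRODUCTION

### 1.1 GENERALIZATIONS ABOUT TUPLES

Many generalizations concern several objects at once. Examples: (a) *Nearly every pair of neighbors speak a common language.* (b) *Nearly always, when two people have a friend in common, they live in the same country.*

Bamber (1996) developed a logic for generalizations about one object at a time. Each generalization carries a threshold on its exception rate, and premises *entail* a conclusion *in probability* when a randomly chosen model of the premises is likely to satisfy the conclusion. He found a decision procedure for this relation and showed that it essentially agrees with Goldszmidt and Pearl's System-$Z^+$.

His definition makes equally good sense for tuples. Can the decision procedure be extended to them? If not, is there at least a complete proof system, or a procedure that reaches the right answer after finitely many changes of mind? It will be shown that there is none of these.

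### 1.2 THE EFFECT OF THRESHOLDS

Consider three generalizations about the same class.

(i) Nearly every tuple having property $\gamma$ has property $\beta_1$.

(ii) Nearly every tuple having property $\gamma$ has property $\beta_2$.

(iii) Nearly every tuple having property $\gamma$ has property $\zeta$.

Suppose that (i) and (ii) are known, along with an exceptionless background law, and that their thresholds are tighter than that of (iii). Does (iii) follow?

For single objects, the answer is given by a truth table and does not depend on the thresholds. For tuples, the properties can be chosen so that (iii) follows just when the ratio of the exponents in the two premises' thresholds is a prime number. They can also be chosen so that (iii) follows just when this ratio is the code of a true sentence of arithmetic. This paper determines exactly which sets of ratios can occur.

## 2 SYNTAX AND SEMANTICS

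### 2.1 MODELS

Fix finitely many predicates and variables $x_1,\dots,x_q$. Let $\mathcal L$ be the propositional language whose primitive propositions are the atomic formulas in these symbols. There are no quantifiers, constants or equality signs. Members of $\mathcal L$ are called *properties*, and $t$ denotes a tautology.

**Definition 1** *A* population *is a finite nonempty structure for the predicates. It is identified with the probability function on $\mathcal L$ obtained by drawing $x_1,\dots,x_q$ from it independently and uniformly. The set $\mathcal M$ of* models *is the closed convex hull of the populations.*

Thus $\mathcal M$ is a compact convex set in a finite-dimensional space. With unary predicates and $q=1$, it is Bamber's simplex of all probability functions. The definitions of entailment below are his, with $\mathcal M$ in place of that simplex.

### 2.2 TWO ENTAILMENT RELATIONS

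Let $k$ be a positive integer or $\infty$, and put $\delta^\infty=0$. A model $\pi$ *satisfies* $\alpha\Rightarrow^k\beta$ under the positive parameters $(\psi,\delta)$ if

$$\pi(\alpha\wedge\neg\beta)\le\psi\delta^k\,\pi(\alpha).\tag{1}$$

Equivalently, $1-\pi(\beta|\alpha)\le\psi\delta^k$, where $\pi(\beta|\alpha)=1$ when $\pi(\alpha)=0$.

Let $\mathcal A$ be a finite set of premises, and let $\vec\Psi$ assign a positive real parameter $\psi_i$ to each. The models satisfying all the premises form a compact convex set $\mathcal M_{\vec\Psi,\delta}(\mathcal A)$. Call $\mathcal A$ *consistent* if some model makes the left side of Eq. 1 zero for every premise. Otherwise, by compactness, $\mathcal M_{\vec\Psi,\delta}(\mathcal A)$ is empty for small $\delta$, and $\mathcal A$ is taken to entail everything.

**Definition 2** *Let $\mathcal A$ be consistent, and let $\Pi_\delta$ be uniformly distributed on $\mathcal M_{\vec\Psi,\delta}(\mathcal A)$ with respect to volume in its affine hull. The conclusion $\gamma\Rightarrow^j\zeta$ is* trusted at $\vec\Psi$ *if, for each $\eta>0$, there is a $\psi>0$ such that*

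$$\Pr[\,1-\Pi_\delta(\zeta|\gamma)\le\psi\delta^j\,]\ge1-\eta$$

*for all small $\delta$. It is* entailed in probability *($\models_p$) if it is trusted at every $\vec\Psi$. It is* entailed with certainty *($\models_c$) if, for every $\vec\Psi$, the supremum of $1-\pi(\zeta|\gamma)$ over $\mathcal M_{\vec\Psi,\delta}(\mathcal A)$ is $O(\delta^j)$.*

### 2.3 GOALS

**Notation 3** *Given properties $\theta,\gamma,\beta_1,\beta_2$, let*

$$\mathcal A(k_1,k_2)=\{\,t\Rightarrow^\infty\theta,\ \ \gamma\Rightarrow^{k_1}\beta_1,\ \ \gamma\Rightarrow^{k_2}\beta_2\,\}.$$

*The parameter of the first premise has no effect, so write $\vec\Psi=(\psi_1,\psi_2)$. Positive integers $j,k_1,k_2$ are* admissible *if $k_1,k_2\ge3j$.*

Recall that a set is *arithmetical* if it is definable from a decidable relation by quantifiers over integers. It is $\Sigma^0_2$ if the prefix $\exists\forall$ suffices. It is $\Pi^1_1$ if it is definable by universal quantifiers over reals followed by an arithmetical condition. The main goal is the following theorem.

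**Theorem 4** *For a set $X$ of positive rationals,* **(a)** *and* **(b)** *are equivalent.*

**(a)** *$X$ is $\Pi^1_1$.*

**(b)** *In some language with a single binary predicate, there are properties $\theta,\gamma,\beta_1,\beta_2,\zeta$ such that, for all admissible $j,k_1,k_2$,*

$$\mathcal A(k_1,k_2)\models_p\gamma\Rightarrow^j\zeta\quad\text{if and only if}\quad k_2/k_1\in X.$$

In particular, let $X$ be a $\Pi^1_1$-complete set of positive integers. Then it is $\Pi^1_1$-complete to decide, given $m$, whether $\mathcal A(3,3m)\models_p\gamma\Rightarrow^1\zeta$.

Could decidability be recovered by fixing $\vec\Psi$, or by restricting its range? The second goal is to show that it could not.

**Theorem 5** *If $X$ is $\Sigma^0_2$, the properties in Theorem 4 can be chosen so that, for admissible thresholds, the premises are consistent and the conclusion is trusted at every $\vec\Psi$ when $k_2/k_1\in X$ and at no $\vec\Psi$ otherwise.*

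## 3 UPPER BOUNDS

### 3.1 UPPER PROBABILITIES

For consistent $\mathcal A$, write $\bar\pi_\delta(\varphi)$ for the maximum of $\pi(\varphi)$ over $\mathcal M_{\vec\Psi,\delta}(\mathcal A)$. Bamber indicates that his Theorem 19 rests on support functions. That step needs only convexity.

**Proposition 6** *The conclusion $\gamma\Rightarrow^j\zeta$ is trusted at $\vec\Psi$ if and only if*

$$\bar\pi_\delta(\gamma\wedge\neg\zeta)=O[\delta^j\,\bar\pi_\delta(\gamma)].\tag{2}$$

*Proof.* Let $K=\mathcal M_{\vec\Psi,\delta}(\mathcal A)$. Its dimension is less than the number $N$ of atoms of $\mathcal L$. If $\pi^*$ maximizes $\pi(\varphi)$ on $K$ and $0<\lambda<1$, then $\lambda\pi^*+(1-\lambda)K\subseteq K$. Comparing volumes gives

$$\Pr[\Pi_\delta(\varphi)\ge\lambda\bar\pi_\delta(\varphi)]\ge(1-\lambda)^N\ge1-N\lambda.\tag{3}$$

Suppose Eq. 2 holds with constant $C$. If $\bar\pi_\delta(\gamma)=0$, the exception rate is zero. Otherwise Eq. 3, with $\varphi=\gamma$ and $\lambda=\eta/N$, bounds the exception rate by $CN\delta^j/\eta$ with probability at least $1-\eta$.

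Conversely, suppose $\Pi_\delta(\gamma\wedge\neg\zeta)\le\psi\delta^j\Pi_\delta(\gamma)$ with probability at least $3/4$. By Eq. 3, $\Pi_\delta(\gamma\wedge\neg\zeta)\ge\bar\pi_\delta(\gamma\wedge\neg\zeta)/(2N)$ with probability at least $1/2$. The two events intersect, giving Eq. 2. ∎

This verifies the remark about single objects in Section 1.2. Let $j\le k_1,k_2$. If $\theta\wedge\gamma\wedge\beta_1\wedge\beta_2$ implies $\zeta$, the conclusion follows by adding exception rates. If not, Bamber's simplex contains a point mass on a counterexample, and Eq. 2 fails.

### 3.2 COMPLEXITY

**Proposition 7** *Entailment in probability is $\Pi^1_1$. It is arithmetical on premise sets having at most one finite threshold exponent. Entailment with certainty is arithmetical.*

*Proof.* By compactness, a linear form reaches a given value on $\mathcal M_{\vec\Psi,\delta}(\mathcal A)$ if and only if, for every rational $\epsilon>0$, some rational mixture of populations reaches that value and satisfies the premises, all to within $\epsilon$. Such mixtures can be enumerated. Hence inequalities between maxima of linear forms are arithmetical in $\vec\Psi$ and $\delta$. Consistency is likewise arithmetical.

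By Proposition 6, entailment in probability from consistent premises has the form $\forall\vec\Psi\,\exists C,\Delta\,\forall\delta<\Delta\,(\cdots)$, with $C,\Delta$ rational and an arithmetical matrix. This is $\Pi^1_1$, since that class is closed under integer quantifiers.

If only one premise has a finite exponent, its parameter can be absorbed into $\delta$. Moreover, $\bar\pi_\delta$ is right-continuous in $\delta$, because the sets of models are nested and compact. So rational $\delta$ suffice, and no real quantifier remains.

For certainty, note that $\mathcal M_{\vec\Psi,\delta}(\mathcal A)\subseteq\mathcal M_{\vec1,C\delta}(\mathcal A)$ when $C\ge1$ bounds the $\psi_i$. Thus $\vec\Psi=\vec1$ suffices and, by monotonicity, so do rational $\delta$. Finally, the exception rate is at most $\psi\delta^j$ in every model just when the maximum of $\pi(\gamma\wedge\neg\zeta)-\psi\delta^j\pi(\gamma)$ is at most zero. ∎

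This proves that (b) implies (a) in Theorem 4. It also shows that the theorem's two premises with finite exponents cannot be reduced to one.

## 4 MODELS THAT READ THEIR THRESHOLDS

The plan is to make a typical model record the numerical values of the thresholds imposed on it. A computation inside the model can then use those values to decide whether $\zeta$ holds.

**Definition 8** *A* reading *is a pair $c=(M_1,M_2)$ of integers, each at least $2$. Its* size *is $|c|=M_1M_2$.*

The next proposition is proved in Section 5.

**Proposition 9** *Let $\mathcal B$ be a decidable set of readings. There are properties $\theta,\gamma,\beta_1,\beta_2,\zeta$ in one binary predicate, and positive numbers $\varepsilon_n$, for which* **(a)** *and* **(b)** *hold.*

**(a)** *For every model $\pi$ with $\pi(\theta)=1$ and every $n\ge1$, there are numbers $p_c\ge0$, indexed by the readings of size at most $n$, such that*

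$$\sum_c p_c/M_i\le\pi(\gamma\wedge\neg\beta_i)\qquad(i=1,2),\tag{4}$$

$$\sum_{c\notin\mathcal B}p_c\le\pi(\gamma\wedge\zeta),\qquad\sum_{c\in\mathcal B}p_c\le\pi(\gamma\wedge\neg\zeta),\tag{5}$$

$$\pi(\gamma)-\sum_c p_c\le3\sqrt{\pi(\gamma)\,\pi(\gamma\wedge\neg\beta_1)}+\varepsilon_n.\tag{6}$$

**(b)** *For every reading $c$ of sufficiently large size $n$, there is a model $\pi_c$ with*

$$\pi_c(\theta)=1,\qquad\pi_c(\gamma)\ge n\varepsilon_n,\qquad1-\pi_c(\beta_i|\gamma)\le\frac1{M_i-1}\quad(i=1,2).$$

Informally, $p_c$ is the part of $\gamma$ that has reading $c$. Small readings produce too many exceptions, whereas large readings make $\gamma$ extremely rare. By Eq. 3, a typical model makes $\gamma$ about as probable as the premises allow. It must therefore settle near the smallest permitted reading.

To make this precise, fix admissible thresholds and $\vec\Psi$, and put

$$A_i=1/(\psi_i\delta^{k_i}).$$

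Call a reading *accurate at* $\delta$ if $|\ln(M_i/A_i)|\le\delta^{1/4}$ for $i=1,2$.

**Proposition 10** *For the properties of Proposition 9, $\mathcal A(k_1,k_2)$ is consistent. Moreover:*

**(a)** *If, for all small $\delta$, no accurate reading is in $\mathcal B$, then $\gamma\Rightarrow^j\zeta$ is trusted at $\vec\Psi$.*

**(b)** *If, along some sequence $\delta\to0$, every accurate reading is in $\mathcal B$, then it is not trusted at $\vec\Psi$.*

*Proof.* Implied constants below are independent of $\delta$ and of the model. Let $c_0=(\lceil A_1\rceil+1,\lceil A_2\rceil+1)$ and $n=|c_0|$. For small $\delta$, the model $\pi_{c_0}$ satisfies the premises. Hence they are consistent, and $g=\bar\pi_\delta(\gamma)$ is at least $n\varepsilon_n>0$.

Let $\pi$ be any model of the premises, and take its numbers $p_c$ for this $n$. Put $y=\pi(\gamma)-\sum p_c$, which is non-negative by Eq. 5. By Eq. 6 and the premise about $\beta_1$,

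$$y\le3g/\sqrt{A_1}+g/n=O(\delta^{3j/2}g).$$

By Eq. 4 and the premises, $\sum p_cA_i/M_i\le\pi(\gamma)$. Let $G(a)=a-1-\ln a\ge0$. Since $M_1M_2\le n$ for every reading in the sum,

$$\sum_cp_c\,[G(A_1/M_1)+G(A_2/M_2)]\le2y+g\ln\frac n{A_1A_2}\le2y+\frac{2g}{A_1}+\frac{2g}{A_2}=O(\delta^{3j/2}g).$$

If $\delta\le1$ and $|\ln a|>\delta^{1/4}$, then $G(a)\ge\delta^{1/2}/3$. Therefore the inaccurate readings have total weight $O(\delta^{(3j-1)/2}g)$, and

$$\pi(\gamma)-\sum_{c\text{ accurate}}p_c=O(\delta^jg).\tag{7}$$

In case (a), Eqs. 5 and 7 give $\pi(\gamma\wedge\neg\zeta)=O(\delta^jg)$, which is Eq. 2. In case (b), apply them to a model with $\pi(\gamma)=g$. They give $\bar\pi_\delta(\gamma\wedge\neg\zeta)\ge(1-O(\delta^j))g$ along the sequence, so Eq. 2 fails. ∎

## 5 THE CONSTRUCTION

Proposition 9 will first be established for populations with several binary predicates. Sections 5.5 and 5.6 pass to one predicate and to arbitrary models.

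### 5.1 COMPUTATIONS AS WORDS

**Definition 11** *A* scheme *consists of a finite alphabet $\Gamma$, a start letter $a^*$, a set of final letters, and a set $U\subseteq\Gamma^3$. A* run *is a word $a_1\cdots a_h$ in which $a_1=a^*$, the last letter and no other is final, and $(a_d,a_e,a_{d+e})\in U$ whenever $d,e\ge1$ and $d+e\le h$.*

**Lemma 12** *Let $\Omega$ be a set of words, each beginning with $00$, that is decidable in deterministic linear space. There is a scheme, some of whose letters* display *an input symbol, with these features. In each run, the displaying letters form an initial segment. The words displayed by runs are exactly those in $\Omega$. A run displaying $\omega$ has length $h$ with $|\omega|<h\le2^{O(|\omega|)}$.*

*Proof.* Simulate the machine by a local rule $\Phi$ that updates each tape square from itself and its two neighbors and leaves the boundary symbol $\#$ fixed. Arrange that, starting from $\#\omega\#$, a special symbol $\checkmark$ eventually appears if and only if $\omega\in\Omega$. With $w=|\omega|+1$, the successive configurations are listed by

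$$b_0\cdots b_w=\#\omega\#,\qquad b_{d+w}=\Phi(b_{d-1},b_d,b_{d+1})\quad(d\ge1).\tag{8}$$

A letter is a triple of tape symbols with one of the flags *first*, *input*, *end*, *later*. The only letter flagged *first* is $a^*$, whose triple is $(\#,0,0)$. Letters flagged *input* have an input symbol in the middle, and letters flagged *end* have $\#$ there. Letters flagged *first* or *input* display their middle symbol. A letter is final if its middle symbol is $\checkmark$.

Let $(a,a',a'')\in U$ when both of the following hold.

- If $a'=a^*$, the first two symbols of $a''$ are the last two of $a$, and the flags of $a,a''$ are *first–input*, *input–input*, *input–end*, *end–later* or *later–later*.
- If $a'$ is flagged *end*, the middle symbol of $a''$ is $\Phi$ of the triple of $a$.

Every run has exactly one position $w$ flagged *end*, and displays a word $\omega$ of length $w-1$. By induction, its middle symbols obey Eq. 8. So it stops at the first $\checkmark$, and $\omega\in\Omega$. Conversely, for $\omega\in\Omega$, the consecutive triples from Eq. 8 form a run when suitably flagged. No configuration repeats before the first $\checkmark$, which bounds $h$. ∎

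Let the input symbols be sets of *marks* from $\{1,2,+,-\}$, with $0$ denoting the empty set. For a reading $c$ of size $n$, let $\omega(c)$ be the word of length $w_n-1$ that has just these marks:

- mark $i$ at position $M_i+1$, for $i=1,2$;
- at position $3$, the mark $-$ if $c\in\mathcal B$ and the mark $+$ otherwise.

The lengths are chosen so that $w_0=1$,

$$w_{n+1}\ge2^{2^{w_n^2}},\tag{9}$$

and the set of all $\omega(c)$ is decidable in linear space. To achieve this, let a program work in stages. At stage $n$, it enlarges its used tape as Eq. 9 requires and tabulates $\mathcal B$ on the readings of size $n$. Define $w_n$ as the number of squares used by the end of that stage. A word of length $w-1$ is tested by running the program until it needs more than $w$ squares, and comparing the word with the table of any stage that ends with exactly $w$.

Fix the scheme that Lemma 12 gives for these words, and put $\varepsilon_n=1/w_{n+1}$.

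### 5.2 AXIOMS AND PROPERTIES

The predicates are $E,F,S,Q_1,Q_2,K_1,K_2,Z$, and $P_a$ for $a\in\Gamma$. All are binary, with $Z(x)$ abbreviating $Z(x,x)$. Write $P$ for the disjunction of the $P_a$. The following axioms are read as holding for all values of their variables, with $i=1,2$.

**A1.** $E$ and $F$ are equivalence relations, and $E(x,y)\wedge\neg F(x,y)\wedge F(y,z)\wedge\neg E(y,z)\to S(x,z)$.

**A2.** $\neg P(x,x)$, and $S(x,y)\to P_{a^*}(x,y)$.

**A3.** $P_a(x,y)\wedge S(y,z)\to P(x,z)$, for $a$ not final.

**A4.** $S(x,x')\wedge P(x',y)\wedge P_a(x,y)\wedge S(y,y')\to P_a(x',y')$.

**A5.** $\neg[P_a(x,y)\wedge P_{a'}(y,z)\wedge P_{a''}(x,z)]$, for $(a,a',a'')\notin U$.

**A6.** $E(x,v)\wedge S(v,y)\to\neg Q_i(x,y)$. Also $E(x,v)\wedge P_a(v,y)\to Q_i(x,y)$, when $a$ displays mark $i$.

**A7.** If $E(x,v)$, $E(x',v)$, $P(v,y)$ and $S(y,z)$, then
$$\neg Q_i(x,y)\wedge Q_i(x,z)\wedge\neg Q_i(x',y)\wedge Q_i(x',z)\to K_i(x,x').$$

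**A8.** $E(x,v)\wedge P_a(v,y)$ implies $Z(x)$ when $a$ displays $+$, and implies $\neg Z(x)$ when $a$ displays $-$.

Call the classes of $E$ *rows*, the classes of $F$ *columns*, and their nonempty intersections *cells*. The cells are the edges of a simple bipartite graph on the rows and columns. Define three properties of $x_1,\dots,x_8$.

- $\rho$ says that $x_2,x_3$ are in the row of $x_1$ and $x_4$ is in its column, and that $x_6,x_7$ are in the row of $x_5$ and $x_8$ is in its column.
- $\chi_1$ says that $x_1,x_2$ share a cell, $x_3,x_4$ are in its column, and $x_5,\dots,x_8$ share a row.
- $\chi_2$ says that $x_1,x_2$ share a cell, $x_3,\dots,x_6$ are in its row, and $x_7,x_8$ share a column.

Finally, let

$$\chi=\chi_1\vee\chi_2,\qquad\gamma=\rho\vee\chi,\qquad\beta_i=\neg\chi\wedge\neg K_i(x_2,x_3),\qquad\zeta=Z(x_1).$$

### 5.3 POPULATIONS THAT OBEY THE AXIOMS

Fix a population $\pi$ obeying A1–A8. A row *carries* the reading $c$ if there are a run $a_1\cdots a_h$ displaying $\omega(c)$ and an $S$-walk $v_0,\dots,v_h$ starting in that row such that $P_{a_d}(v_0,v_d)$ for $1\le d\le h$.

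**Lemma 13** *If a row lies on a cycle through $\ell$ rows of the bipartite graph, it carries a reading $c$ with $w_{|c|}<\ell$.*

*Proof.* Choose an object from each cell of the cycle. By A1, alternate objects form a closed $S$-walk $v_0,\dots,v_\ell=v_0$ starting in the given row. Extend it periodically.

We find letters $a_d$ such that $P_{a_d}(v_e,v_{e+d})$ for every $e\ge0$. By A2, take $a_1=a^*$. Suppose $a_d$ has been found and is not final. Then A3 supplies a letter $a_{d+1}$ for $(v_0,v_{d+1})$. Axiom A4, applied to $v_e,v_{e+1},v_{e+d+1},v_{e+d+2}$, passes this letter from each $e$ to the next.

Since $P(v_0,v_\ell)$ is false, the process reaches a final letter at some $h<\ell$. By A5, $a_1\cdots a_h$ is a run. It displays some $\omega(c)$, and $h\ge w_{|c|}$. ∎

**Lemma 14** *For every $n$, the population has numbers $p_c$ satisfying Eqs. 4–6.*

*Proof.* To each row carrying a reading of size at most $n$, assign one such reading. Let $p_c$ be the probability that $\rho$ holds and the row of $x_1$ is assigned $c$. Eq. 5 follows from A8.

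Consider a row assigned $c$, with its walk $v_0,\dots,v_h$. For every $x$ in the row, A6 makes $Q_i(x,v_1)$ false and $Q_i(x,v_{M_i+1})$ true. Classify $x$ by the first $d\in\{1,\dots,M_i\}$ for which $Q_i(x,v_{d+1})$ is true. By A7, $K_i$ holds between any two objects of the same class. Given $\rho$ and the row of $x_1$, the objects $x_2,x_3$ are independent and uniform in that row. They fall in the same class with probability at least $1/M_i$. This proves Eq. 4.

For a cell $u$, let $\mu_u,r_u,\kappa_u$ be the fractions of the population in the cell, its row and its column. Give it the weight $\mu_ur_u^2\kappa_u$. The total weight is $\sqrt{\pi(\rho)}$. If $W$ is the weight of the cells in unassigned rows, then

$$\pi(\rho)-\sum_cp_c=W\sqrt{\pi(\rho)}.\tag{10}$$

Cells with $r_u\le\varepsilon_n$ contribute at most $\varepsilon_n$ to $W$. The remaining cells in unassigned rows occupy fewer than $w_{n+1}$ rows. They form a forest, since a cycle among them would, by Lemma 13, make an unassigned row carry a reading of size at most $n$.

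Root each tree and associate each edge with its endpoint farther from the root. This splits the forest into a set of cells in distinct rows and a set of cells in distinct columns. By the Cauchy–Schwarz inequality, their weights are at most

$$\Big(\sum_u\mu_u^2\kappa_u^2\sum_{\text{rows}}r^4\Big)^{1/2}=\sqrt{\pi(\chi_1)}\quad\text{and}\quad\Big(\sum_u\mu_u^2r_u^4\sum_{\text{columns}}\kappa^2\Big)^{1/2}=\sqrt{\pi(\chi_2)},$$

respectively. Hence $W\le2\sqrt{\pi(\chi)}+\varepsilon_n$. By Eq. 10,

$$\pi(\gamma)-\sum_cp_c\le\pi(\chi)+2\sqrt{\pi(\rho)\pi(\chi)}+\varepsilon_n\le3\sqrt{\pi(\gamma)\pi(\chi)}+\varepsilon_n.$$

Because $\chi$ implies $\gamma\wedge\neg\beta_1$, Eq. 6 follows. ∎

### 5.4 A POPULATION FOR EACH READING

The following theorem of Erdős and Sachs (1963) is needed: for all integers $D,g\ge3$, there is a $D$-regular graph of girth at least $g$ with at most $4D^g$ vertices. Its bipartite double cover is also $D$-regular and has girth at least $g$.

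**Lemma 15** *For each reading $c$ of size $n$, some population obeying A1–A8 has $1-\pi(\beta_i|\gamma)\le1/(M_i-1)$ for $i=1,2$. Both its number of objects and $1/\pi(\gamma)$ are at most $2^{2^{O(w_n)}}$.*

*Proof.* Take a run $a_1\cdots a_h$ displaying $\omega(c)$, and let $D=n^2$. Take a $D$-regular bipartite graph of girth greater than $8h$, with $m\le4D^{8h+1}$ vertices on each side. The objects are its edges. Let $E$ and $F$ express sharing a left and a right endpoint, and let $S$ be the least relation allowed by A1.

An $S$-walk of length $d$ traces a non-backtracking walk of $2d$ edges between the rows of its ends. The girth therefore guarantees:

(∗) If an $S$-walk of length $d\le2h$ leads from $x$ to $y$, then their rows are at graph distance exactly $2d$.

Let $P_a(x,y)$ hold when some $S$-walk from $x$ to $y$ has a length $d$ with $1\le d\le h$ and $a_d=a$. Then A2 and A3 hold. In A4, (∗) shows that the walk from $x'$ to $y$ is one step shorter than the walk from $x$ to $y$, as required. In A5, it shows that the third length is the sum of the first two.

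For $i=1,2$, choose a map $\iota_i$ from the objects to $\{1,\dots,M_i\}$ that takes all values equally often in each row. This is possible because $M_i$ divides $D$. Let $K_i(x,x')$ mean $\iota_i(x)=\iota_i(x')$. Let $Q_i(x,y)$ mean that the rows of $x$ and $y$ are at distance greater than $2\iota_i(x)$. Axiom A6 follows from (∗). So does A7, whose hypotheses force $\iota_i(x)$ and $\iota_i(x')$ to equal the length of the walk from $v$ to $y$. To satisfy A8, make $Z$ false everywhere if $c\in\mathcal B$ and true everywhere otherwise.

Counting gives $\pi(\rho)=m^{-6}$ and $\pi(\chi_1)=\pi(\chi_2)=m^{-6}/D$. Consequently,

$$1-\pi(\beta_i|\gamma)\le\frac1{M_i}+\frac2{n^2}\le\frac1{M_i-1},$$

since $n\ge2M_i$. The size bounds follow from $h\le2^{O(w_n)}$ and $n\le w_n$. ∎

### 5.5 ONE PREDICATE

List the predicates as $R_1,\dots,R_J$, where $J\ge2$, and let $R$ be a new binary predicate. Replace each variable $x$ by a block $(x^1,\dots,x^{2J})$, and replace $R_l(x,y)$ by $R(x^{J+l},y^l)$. Call a block *proper* if $R(x^l,x^{l'})$ for all $l<l'$. Restrict the axioms to proper blocks, and add to $\gamma$ the condition that its eight blocks are proper.

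In an $R$-population obeying the translated axioms, the proper blocks, if there are any, form a population obeying A1–A8. If $p$ is the probability that a block is proper, all probabilities in Eqs. 4–6 are multiplied by $p^8\le1$. Multiplying the $p_c$ by $p^8$ therefore preserves Lemma 14. When $p=0$, take all $p_c=0$.

Conversely, let a population with object set $T$ obey A1–A8. On $T\times\{1,\dots,2J\}$, let $R((x,l),(y,l'))$ hold when

$$(x=y\text{ and }l<l')\quad\text{or}\quad(l=J+l'\text{ and }R_{l'}(x,y)).$$

Call $T\times\{l\}$ a layer. No two members of a layer are related, so a proper block meets each layer once. Between consecutive layers, $R$ only leads from $(x,l)$ to $(x,l+1)$. Hence the proper blocks are exactly $((x,1),\dots,(x,2J))$ for $x\in T$, and they reproduce the given population.

Apply this to Lemma 15. The exception rates are unchanged, and $p\ge(2J|T|)^{-2J}$. So $\gamma$ still has probability at least $2^{-2^{O(w_n)}}$. By Eq. 9, this exceeds $n\varepsilon_n$ for large $n$.

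### 5.6 FROM POPULATIONS TO MODELS

Choose $q$ large enough for all the translated formulas. Let $\theta$ be the conjunction of all substitution instances of the translated axioms in $x_1,\dots,x_q$, including instances with repeated variables. Proposition 9(b) has now been proved.

For fixed $n$, the pairs $(\pi,(p_c))$ satisfying Eqs. 4–6 form a compact convex set, because the geometric mean is concave. Thus Proposition 9(a) holds on the closed convex hull of the populations obeying the axioms. The next lemma completes its proof.

**Lemma 16** *Every model $\pi$ with $\pi(\theta)=1$ lies in that closed convex hull.*

*Proof.* Let $\pi'$ be a finite mixture of populations. Select a population according to the mixture, and draw $N\ge q$ objects $o_1,\dots,o_N$ from it independently. Make $\{1,\dots,N\}$ a population by letting $R(l,l')$ mean $R(o_l,o_{l'})$. Its mean probability function is within $q^2/N$ of $\pi'$ in total variation, since $q$ random indices are distinct except with probability at most $q^2/N$.

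Except with probability at most $N^q\pi'(\neg\theta)$, every $q$-tuple of distinct indices satisfies $\theta$. The sampled population then obeys the axioms, because $\theta$ includes all substitution instances. Conditioning on this event shows that $\pi'$ is within $q^2/N+N^q\pi'(\neg\theta)$ of the hull. Let $\pi'\to\pi$, and then let $N\to\infty$. ∎

## 6 PRESCRIBING THE ENTAILED RATIOS

### 6.1 LINES AND PATCHES

Let $\log$ denote the logarithm to base $2$. As $\delta\to0$, the point $(\log A_1,\log A_2)$ travels along the line

$$\log A_2=s\log A_1+b,\qquad s=k_2/k_1,\qquad b=s\log\psi_1-\log\psi_2.$$

The exponents determine the slope, and $\vec\Psi$ can give the intercept any real value. It remains to place $\mathcal B$ so that the right lines meet it infinitely often.

**Lemma 17** *Let $(s_e,I_e)$, $e=1,2,\dots$, be a computable sequence of positive rationals and nondegenerate closed intervals with rational ends. Let $\mathcal E$ be a decidable set of indices. There is a decidable $\mathcal B$ such that, for the properties of Proposition 9, all admissible thresholds and all $\vec\Psi$:*

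**(a)** *If $b\in I_e$ for only finitely many $e\in\mathcal E$ with $s_e=s$, the conclusion is trusted at $\vec\Psi$.*

**(b)** *If $b$ is in the middle third of $I_e$ for infinitely many $e\in\mathcal E$ with $s_e=s$, it is not trusted at $\vec\Psi$.*

*Proof.* Let $d_e$ be the denominator of $s_e$, let $|I_e|$ be the length of $I_e$, and let $\|I_e\|$ be the largest absolute value in $I_e$. Let $L_e$ be the least integer with

$$L_e\ge1+e\,d_e(1+\|I_e\|)\quad\text{and}\quad L_e\ge1/|I_e|.$$

*Patch $e$* consists of the readings for which $|\log M_1-L_e|\le1$ and $\log M_2-s_e\log M_1$ is within $|I_e|/3$ of the midpoint of $I_e$. Let $\mathcal B$ be the union of the patches with $e\in\mathcal E$. Membership in a patch reduces to integer inequalities, and only $e\le\log M_1$ need be tried. So $\mathcal B$ is decidable.

Fix the thresholds and $\vec\Psi$. Every accurate reading satisfies

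$$\log M_1=\log A_1+O(\delta^{1/4}),\qquad\log M_2-s\log M_1=b+O(\delta^{1/4}).\tag{11}$$

If $e\to\infty$ while $|\log A_1-L_e|\le2$, then

$$\delta^{1/4}=O(2^{-L_e/(4k_1)})=o(1/L_e)=o(|I_e|).\tag{12}$$

For (b), take each of the infinitely many $e$ and choose $\delta$ with $\log A_1=L_e$. By Eqs. 11 and 12, every accurate reading lies in patch $e$ once $e$ is large. Apply Proposition 10(b).

For (a), suppose that along a sequence $\delta\to0$ some accurate reading lies in a patch $e=e(\delta)\in\mathcal E$. Then $M_1\to\infty$, so $e\to\infty$. By Eq. 11, eventually

$$|s-s_e|(L_e-1)\le|b|+1+\|I_e\|.$$

If $s_e\ne s$, then $|s-s_e|\ge1/(k_1d_e)$, and the left side is at least $e(1+\|I_e\|)/k_1$. This is impossible for large $e$. Hence eventually $s_e=s$, and Eqs. 11 and 12 give $b\in I_e$, contrary to the hypothesis. So no such sequence exists, and Proposition 10(a) applies. ∎

### 6.2 PROOFS OF THE THEOREMS

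*Proof of Theorem 4.* It remains to show that (a) implies (b). Kleene's normal form (Rogers, 1967, Chapter 16) states that, for a $\Pi^1_1$ set $X$, there is a uniformly decidable family of trees $T_s$ of finite sequences of natural numbers such that $s\in X$ if and only if $T_s$ has no infinite branch.

Computably assign a nondegenerate closed rational interval $I_\tau$ to each finite sequence $\tau$, so that the intervals of the immediate extensions of $\tau$ are pairwise disjoint and lie in the middle third of $I_\tau$. Enumerate without repetition all pairs $(s_e,\tau_e)$ of a positive rational and a finite sequence. Apply Lemma 17 with

$$I_e=I_{\tau_e},\qquad\mathcal E=\{e:\tau_e\in T_{s_e}\}.$$

Suppose $s\in X$, and let $b$ be any real. The sequences $\tau$ with $b\in I_\tau$ form a chain under extension. Only finitely many belong to $T_s$, since otherwise it would have an infinite branch. By Lemma 17(a), the conclusion is trusted at every $\vec\Psi$.

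Suppose $s\notin X$. The intervals along an infinite branch of $T_s$ have a common point $b$, which lies in the middle third of each. By Lemma 17(b), the conclusion is not trusted at $\vec\Psi=(1,2^{-b})$. ∎

*Proof of Theorem 5.* For a $\Sigma^0_2$ set $X$, there is a decidable relation $\mathcal R$ such that $s\in X$ if and only if $\mathcal R(s,m)$ holds for only finitely many positive integers $m$. Enumerate the pairs $(s_e,m_e)$ without repetition. Apply Lemma 17 with $I_e=[-3m_e,3m_e]$ and $\mathcal E=\{e:\mathcal R(s_e,m_e)\}$. If $s\in X$, case (a) holds for every $b$. If $s\notin X$, case (b) holds for every $b$. ∎

## 7 RELATION TO EARLIER WORK

The entailment relations, and the use of support functions to study them, are due to Bamber (1996). His propositional results are unaffected by this paper. Proportions of tuples were used to express defaults by Bacchus, Grove, Halpern and Koller (1996).

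Richer probabilistic languages have long been known to be undecidable. Grove, Halpern and Koller (1996) proved undecidability results for asymptotic conditional probabilities of first-order sentences with non-unary predicates. Abadi and Halpern (1994) showed that first-order logics of probability can be non-arithmetical. Those languages have quantifiers, and the latter also have arithmetic on probabilities.

The closest quantifier-free results concern inequalities valid in all finite structures. Hatami and Norine (2011) proved that linear inequalities between graph densities are undecidable. A recent preprint (arXiv:2612.24918) proves undecidability of bag containment and of linear information inequalities, and also treats density inequalities for a fixed list of graphs. Another (arXiv:2612.24922) studies linear images of entropy cones. It obtains undecidable feasibility problems with a fixed matrix and, when the matrix varies, $\Pi^1_1$-complete problems about closedness and inclusion of images. None of these results is used above.

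Several ingredients of the construction are standard: listing machine configurations in a single word, sampling finite structures, and representing branches of trees by nested intervals. Schemes adapt the idea of encoding computation by addition and unary predicates, as in Halpern (1991).

### 7.1 WHAT IS NEW HERE?

Inequalities valid in all structures correspond to entailment with certainty. That relation is arithmetical, and tightening a premise's threshold never destroys one of its conclusions. Theorem 4 therefore describes something that belongs to the nonmonotonic step from *every* model to *nearly every* model.

The first new development is the mechanism of Proposition 10. A random model of two generalizations and a background law can be made to record both thresholds, including the unknown factors $\psi_1$ and $\psi_2$, with vanishing relative error.

The second is the exact classification that results. With one binary predicate and admissible thresholds, the sets of ratios definable as in Theorem 4 are precisely the $\Pi^1_1$ sets. Any relational version of System-$Z^+$ having a decision procedure, a recursively enumerable proof system, or even an arithmetical definition must therefore disagree with entailment in probability over the models of Definition 1.
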